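\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\up}{\mathrm{U}}
\newcommand{\lo}{\mathrm{L}}
\newcommand{\bi}{\bar\iota}
\DeclareMathOperator*{\avg}{avg}

\title{Gap-Dependent Federated $Q$-Learning with Finite Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online federated $Q$-learning with $M$ agents in tabular episodic Markov decision processes (MDPs) with $S$ states, $A$ actions, horizon $H$, and minimum gap $\dmin$. The best known gap-dependent communication bounds assume that the optimal action is unique at the states that optimal policies reach. Even so, they grow like $\log T$, where $T$ is the number of steps per agent. We give a model-free algorithm that stops communicating on these MDPs. With high probability, an infinite run uses $O(H^2SAL)$ rounds and $O(MH^2SAL)$ scalars, where $L=\log_2(2H^2/\dmin)$, even if initial states and agent speeds are adversarial. On every MDP, the leading term of its expected regret is $O(H^3SA\log(MSAT)/\dmin)$, a factor $H^2$ below the best previous federated bound. We also prove a lower bound for algorithms that deploy one deterministic policy per round. It shows that the uniqueness assumption cannot be dropped. For small gaps, a model-based variant of our algorithm matches it up to a constant factor.
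\end{abstract}

\section{Introduction}
In federated reinforcement learning (FRL), several agents explore separate copies of an unknown environment, and a central server combines summaries of what they see. The aim is to learn as if all the data were pooled while exchanging few messages. We consider the online version of this problem with $M$ agents and a tabular episodic Markov decision process (MDP) that has $S$ states, $A$ actions, and $H$ steps per episode. The average number of steps per agent is denoted by $T$.

For worst-case MDPs, $\sqrt{T}$-type regret is attainable with a number of communication rounds that is logarithmic in $T$, by model-free methods \citep{zheng2024fed,zheng2025adv} and by model-based ones \citep{labbi2025}. Better guarantees are possible in terms of the smallest positive suboptimality gap $\dmin$. \citet{zhang2025gap} proved that the FedQ-Hoeffding algorithm has expected regret
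\begin{equation}\label{oldregret}
O\Big(\frac{H^6SA\log(MSAT)}{\dmin}+M\sqrt{H^7}SA\sqrt{\log(MSAT)}+MH^5SA\Big).
\end{equation}
They also introduced G-MDPs, in which the optimal action is unique wherever an optimal policy can go. For G-MDPs, fully synchronized agents, and random initial states, they bounded the number of rounds with probability $1-p$ by
\begin{equation}\label{oldcost}
O\Big(MH^3SA\log(MH^2\iota')+H^3SA\log\frac{H^5SA}{\dmin^2}+H^3S\log\frac{MH^9SA\iota'}{\dmin^2C_{st}}+H^2\log\frac{T}{HSA}\Big).
\end{equation}
Here $\iota'=\log(MSAT/p)$, $C_{st}$ is the least positive visiting probability under an optimal policy, and a round costs $O(MHS)$ scalars. Later, \citet{zhang2025lowcost} lowered the factor $H^6$ in \eqref{oldregret} to a variance-dependent factor of order at most $H^5$, with a communication bound that matches \eqref{oldcost}. The recent single-agent switching cost bound of \citet{zhang2026var} also grows like $\log T$. In cooperative bandits, by contrast, communication need not grow with $T$ at all \citep{wang2020,yang2023}. We therefore ask:
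\begin{center}
\textit{Can federated $Q$-learning attain logarithmic gap-dependent regret with a total amount of communication that does not depend on $T$?}
\end{center}

The horizon dependence is a second concern. For one agent, \citet{chen2025} gave a lower bound of order $H^3SA\log T/\dmin$, stated for MDPs with total reward at most $H$. They matched it up to logarithmic factors with a model-based method that replans after every episode. This raises a second question:
\begin{center}
\textit{Can a model-free federated algorithm reach this order under such a small communication budget?}
\end{center}

There are two obstacles to stopping communication in an MDP. First, a state cannot be retired when its best action becomes known. An earlier state may still need its value to higher accuracy, and an adversary can present that earlier state arbitrarily late. Second, an optimistic rule stops playing an action as soon as its upper bound falls slightly below the best one. The confidence intervals may then overlap for a long time, and the learner cannot tell that it is safe to stop.

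\begin{table}[t]
\centering\small
\caption{Gap-dependent guarantees for online FRL. Constants and lower-order terms are omitted, variances are replaced by their largest possible values, and $L=\log_2(2H^2/\dmin)$.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Result & Model-free & Regret$/\log(MSAT)$ & Rounds on G-MDPs\\ \hline
\citet{zhang2025gap} & yes & $H^6SA/\dmin$ & $H^2\log T$\\ \hline
\citet{zhang2025lowcost} & yes & $H^5SA/\dmin$ & $H^2\log T$\\ \hline
FedQ-Certify (this paper) & yes & $H^3SA/\dmin$ & $H^2SAL$\\ \hline
FedVI-Certify (this paper) & no & $H^4SA/\dmin$ & $HSAL$\\ \hline
\end{tabular}
\end{table}

\medskip\noindent\textbf{Summary of Our Contributions.} We answer both questions positively with a new algorithm, FedQ-Certify, which needs to know neither the gaps nor $T$. Table~\ref{tab} compares it with earlier work.

\medskip\noindent\textbf{Gap-Dependent Regret (Theorem~\ref{thm:regret}).} Let $L=\log_2(2H^2/\dmin)$ and $\iota=\log(2MHSA/p)+L$. On every MDP, with probability at least $1-p$, the regret never exceeds
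\begin{equation}\label{coarse}
O\Big(\frac{H^3SA\iota}{\dmin}+H^4SA\iota L+MH^3SA\Big).
\end{equation}
The full statement uses individual gaps and variances. The same algorithm is nearly minimax optimal.

\medskip\noindent\textbf{Gap-Dependent Communication Cost (Theorem~\ref{thm:cost}).} Our main result is that on every G-MDP, with probability at least $1-p$, an infinite run uses
\begin{equation}\label{newcost}
O(H^2SAL)\ \text{rounds}\qquad\text{and}\qquad O(MH^2SAL)\ \text{scalars}.
\end{equation}
The number of rounds does not depend on $T$, $M$, $p$, or $C_{st}$. It is smaller by a factor $H$ than the second term of \eqref{oldcost} alone. Neither equal agent speeds nor random initial states are required.

\medskip\noindent\textbf{Optimal Number of Rounds (Theorems~\ref{thm:lower} and~\ref{thm:vi}).} Consider algorithms that deploy one deterministic policy per round and guarantee expected regret $B/\dmin$. When optimal actions are tied, they need $\Omega(HSA\log T/\log B)$ rounds. On G-MDPs with a small gap, and for $B$ above a polynomial in $M,H,S,A,\log T$, the optimal number of rounds is $\Theta(HSA\log(1/\dmin)/\log B)$.

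\medskip\noindent\textbf{Technical Novelty and Contributions.} Three ideas carry the proofs.
(a) An agent keeps only the part of an episode that starts at the first state whose action is not yet certified as optimal. A value is therefore refined only when some open decision depends on it, and only finitely many episodes contribute data (Lemma~\ref{lem:episodes}).
(b) The policy is greedy for an estimate whose bonus is three times the one used for certification. Inflating a bonus to force a decision is known for bandits \citep{degenne2019}. We find an inequality between the two estimates that survives Bellman updates (Lemma~\ref{lem:valid}), and it forces certification in an MDP.
(c) We clip the estimation error at a level that grows with the variance still to come in the episode (Lemma~\ref{lem:gaps}). This brings the law of total variance into the error recursion of $Q$-learning. Appendix~\ref{app:related} credits the other tools that we use.

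\section{Background and Problem Formulation}
\subsection{Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The symbols $O$ and $\lesssim$ hide absolute constants only, and $C$ denotes an absolute constant that may change between uses.

\medskip\noindent\textbf{Tabular Episodic MDP.} The state set is $\mathcal S$, the action set is $\mathcal A$, and $H\ge2$. We abbreviate a triple $(s,a,h)\in\mathcal S\times\mathcal A\times[H]$ by $x$. Playing $x$ gives a deterministic reward $r(x)\in[0,1]$ and a next state with law $\PP_x$. Both are unknown. The mean and variance of $f:\mathcal S\to\mathbb R$ under $\PP_x$ are $\PP_xf$ and $\VV_x(f)$. The value of a policy $\pi$ is $V^\pi_h$. The optimal values satisfy
\[
Q^\star(x)=r(x)+\PP_xV^\star_{h+1},\qquad V^\star_h(s)=\max_aQ^\star(s,a,h),\qquad V^\star_{H+1}=0.
\]

\noindent\textbf{Gaps and Variances.} The gap of $x$ is $\Delta(x)=V_h^\star(s)-Q^\star(x)$, and $Z_{\rm opt}=\{x:\Delta(x)=0\}$. We assume that some gap is positive, so that $A\ge2$, and let $\dmin\in(0,H]$ be the smallest positive gap. Put
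\[
\VV^\star(x)=\VV_x(V^\star_{h+1}),\qquad
\mathbb W=\max_{\pi,s,h}\EE^\pi\Big[\sum_{t=h}^H\VV^\star(s_t,a_t,t)\,\Big|\,s_h=s\Big].
\]
Then $\mathbb W\le H^2$. Indeed, $\phi(z)=2Hz-z^2$ increases from $0$ to $H^2$ on $[0,H]$, and the inequality $\VV^\star(x)+\PP_x\phi(V^\star_{h+1})=\phi(\PP_xV^\star_{h+1})\le\phi(V^\star_h(s))$ telescopes along any policy.

\medskip\noindent\textbf{Switching Cost.} For one agent, the global switching cost counts the episodes after which the policy changes. The local switching cost counts each changed pair $(s,h)$ separately, so it is at least as large \citep{bai2019}.

\subsection{The Federated RL Framework}
Time is divided into slots. At the start of a slot, an adversary who knows the past activates a nonempty set of agents and gives each an initial state from a set $\mathcal S_1\subseteq\mathcal S$. Each active agent plays one episode, with transitions independent of those of the other agents. Messages travel between the agents and the server after the slot, without delay. Full synchronization is the special case in which all agents are always active. We order episodes by slot, and within a slot by agent.

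A \emph{round} is the period between two consecutive synchronizations, and all agents execute the same deterministic policy throughout a round. We denote the number of rounds by $K$. As in \citet{zhang2025gap}, agents may send the server a signal to request a synchronization, and the \emph{communication cost} is the total number of scalars sent. We include all signals in this cost. If $\hat T=MT$ steps have been taken in total, and episode $u$ uses policy $\pi^u$ from state $s_1^u$, then
\[
\mathrm{Regret}(T)=\sum_{u=1}^{\hat T/H}\big(V_1^\star-V_1^{\pi^u}\big)(s_1^u).
\]

\section{Performance Guarantees}
\subsection{FedQ-Certify Algorithm}\label{sec:alg}
The inputs are a failure probability $p\in(0,1)$ and a resolution $\beta\in(0,1]$. The choice $\beta=1$ suffices for \eqref{coarse} and \eqref{newcost}. For a sufficiently large absolute constant $c_0$ and $\ell=0,1,\dots$, set
\[
\iota_\ell=c_0\big(\log(2MHSA/p)+\ell\big),\qquad m_\ell=2^\ell M\lceil H\iota_0/M\rceil .
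\]
Since $\iota_\ell\le(1+\ell)\iota_0$, we have
\begin{equation}\label{params}
\max\{M,H\iota_0\}\le m_0\le M+H\iota_0,\qquad \iota_\ell/m_\ell\le(1+\ell)2^{-\ell}\le1.
\end{equation}

\noindent\textbf{Estimates and Certificates.} The server keeps an exploration table $Q^\ex$, an upper table $Q^\up$, and a lower table $Q^\lo$, with initial values $2H$, $H$, and $0$. For $\bullet\in\{\ex,\up,\lo\}$, let $V_h^\bullet(s)=\max_aQ^\bullet(s,a,h)$ and $V^\bullet_{H+1}=0$. The policy $\pi$ is greedy for $Q^\ex$, with a fixed tie-breaking rule. The pair $(s,h)$ is \emph{certified} if
\[
Q^\lo(s,\pi_h(s),h)\ge Q^\up(s,a,h)\quad\text{for all }a\ne\pi_h(s).
\]
The agents hold copies of $\pi$, the three $V$-tables, and the set of certified pairs.

\medskip\noindent\textbf{Recorded Visits.} In each episode, an agent records nothing until it first reaches an uncertified pair. We call that visit the \emph{opening visit}. The agent records it and all later visits of the episode. Only recorded visits enter any count or average.

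Number the recorded visits to a triple $x$ in episode order, and let $s'_i$ be the next state at visit $i$. For a set $I$ of such visits, $\hP_If$ and $\hat\VV_I(f)$ are the mean and variance of $f(s_i')$ for $i$ uniform on $I$.

\medskip\noindent\textbf{Stages and Synchronization.} The recorded visits to each triple are split into epochs $\ell=0,1,\dots$, and each epoch consists of $H$ stages. During a stage of epoch $\ell$, an agent sends a signal naming $x$ whenever its own count for this stage reaches a multiple of $q=m_\ell/M$. The server \emph{closes} the stage at the end of the first slot by which it has received at least $M$ signals for it. A round ends exactly when some stage closes.

At the start of a slot, an open stage has received at most $M-1$ signals, so it holds at most $(M-1)q+M(q-1)$ visits. One slot adds at most $M$ visits and $M$ signals. Hence every stage $I$ of epoch $\ell$ causes fewer than $2M$ signals and satisfies
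\begin{equation}\label{length}
|I|<2m_\ell,\qquad\text{and}\qquad |I|\ge m_\ell\ \text{ if $I$ is closed}.
\end{equation}

\noindent\textbf{Reference Function.} Each pair $(s,h)$ has a reference value $R_h(s)$ and a radius $\rho_h(s)$, initially $0$ and $H$. We set $R_{H+1}=\rho_{H+1}=0$. After the $Q$-tables have been updated at a synchronization, let $\omega=V_h^\ex(s)-V_h^\lo(s)$ and apply the following rule to each pair:
\begin{equation}\label{refrule}
\text{if }\rho_h(s)>\beta\text{ and }\omega\le\rho_h(s)/2,\quad\text{then}\quad R_h(s)\gets V_h^\lo(s),\quad\rho_h(s)\gets\max\{\omega,\beta\}.
\end{equation}
New stages begin after this step. Let $(R^{x,\ell},\rho^{x,\ell})$ be the pair of functions $(R_{h+1},\rho_{h+1})$ at the moment when epoch $\ell$ of $x$ begins.

\medskip\noindent\textbf{Updates of Estimated Value Functions.} Stages of epoch $0$ do not change the $Q$-tables. Suppose that a stage $I$ of epoch $\ell\ge1$ of $x$ closes. Let $F$ be the set of visits in epoch $\ell-1$ of $x$, and let $(R,\rho)=(R^{x,\ell-1},\rho^{x,\ell-1})$. Let $V^{\bullet,i}$ be the table in force at visit $i$. With $(\lambda_\ex,\lambda_\up,\lambda_\lo)=(3,1,-1)$, the server computes
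\begin{align}
b_I&=2\sqrt{\frac{\hat\VV_F(R)\,\iota_\ell}{|F|}}+2\sqrt{\frac{(\hP_I\rho^2)\,\iota_\ell}{m_\ell}}+\frac{10H\iota_\ell}{m_\ell},\label{bonus}\\
\hat Q^\bullet&=r(x)+\avg_{i\in I}V^{\bullet,i}_{h+1}(s_i')+\hP_FR-\hP_IR+\lambda_\bullet b_I,\label{target}
\end{align}
where $\avg$ is the arithmetic mean. It then sets
\begin{equation}\label{monotone}
Q^\bullet(x)\gets\min\{Q^\bullet(x),\hat Q^\bullet\}\ \text{ for }\bullet\in\{\ex,\up\},\qquad Q^\lo(x)\gets\max\{Q^\lo(x),\hat Q^\lo\}.
\end{equation}

\noindent\textbf{Messages and Memory.} To close a stage of $x$, the server announces $x$. Each agent returns its count, the reward if it has seen it, and its sums over the stage of the functions
\[
V^{\ex,i}_{h+1},\quad V^{\up,i}_{h+1},\quad V^{\lo,i}_{h+1},\quad R^{x,\ell-1},\quad(\rho^{x,\ell-1})^2,\quad R^{x,\ell},\quad(R^{x,\ell})^2
\]
evaluated at $s_i'$. Only the last two are needed when $\ell=0$. The server then broadcasts the new entries at the single pair $(s,h)$. Including its signals, a stage therefore costs $O(M)$ scalars.

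Rule \eqref{refrule} fires at most $1+\log_2(H/\beta)$ times for each pair. It suffices to store these versions with their round indices, together with two round indices per triple. Each party thus stores $O(HSA+HS\log(H/\beta))$ numbers, and no transition kernel is estimated.

\subsection{Gap-Dependent Regret}
Recall that $L=\log_2(2H^2/\dmin)$ and $\iota=\log(2MHSA/p)+L$.

\begin{theorem}\label{thm:regret}
For every MDP and adversary, with probability at least $1-p$, FedQ-Certify satisfies the following for all $T$ simultaneously:
\begin{equation}\label{fine}
\mathrm{Regret}(T)\lesssim\sum_{x:\Delta(x)>0}\frac{(\VV^\star(x)+H\beta^2)\iota}{\Delta(x)}+\frac{(\mathbb W+H^2\beta^2)|Z_{\rm opt}|\iota}{\dmin}+H^4SA\iota L+MH^3SA.
\end{equation}
On the same event, with $\tilde\iota=\log(2MHSA\hat T/p)$,
\begin{equation}\label{minimax}
\mathrm{Regret}(T)\lesssim\sqrt{MH^2SAT\tilde\iota}+H^4SA\tilde\iota^2+MH^3SA.
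\end{equation}
\end{theorem}

There are $HSA$ triples and $\VV^\star(x)\le\mathbb W\le H^2$, so \eqref{fine} implies \eqref{coarse}. For a run of known length $\hat T$, take $p=1/\hat T$. The regret is always at most $\hat T$, so the failure event adds at most $1$ to its expectation. If $\dmin\ge1/\hat T$, then $\iota\lesssim\log(MSA\hat T)$, and otherwise the regret is at most $1/\dmin$. Hence the expected regret obeys \eqref{coarse} with $\log(MSA\hat T)$ in place of $\iota$. Because $L\le2H^2/\dmin$, this bound is never of larger order than \eqref{oldregret}. Its leading term is smaller by a factor $H^3$.

\subsection{Gap-Dependent Communication Cost}
We first state the uniqueness condition in a form that allows adversarial initial states.

\begin{definition}\label{def:g}
Let $\mathcal S_1^\star=\mathcal S_1$. Let $\mathcal S^\star_{h+1}$ be the union of the supports of $\PP_{(s,a,h)}$ over all $s\in\mathcal S_h^\star$ and all $a$ with $\Delta(s,a,h)=0$. The MDP is a \emph{G-MDP} if, for each $h\in[H]$, every state in $\mathcal S_h^\star$ has exactly one optimal action at step $h$.
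\end{definition}

Suppose that initial states are random with support $\mathcal S_1$, and that the MDP is a G-MDP in the sense of \citet{zhang2025gap}. Induction on $h$ shows that $\mathcal S_h^\star$ is the set of states that an optimal policy visits at step $h$ with positive probability. So Definition~\ref{def:g} covers every instance to which \eqref{oldcost} applies.

\begin{theorem}\label{thm:cost}
For every G-MDP and adversary, on the event of Theorem~\ref{thm:regret}, an infinite run of FedQ-Certify has
\[
K=O\Big(H^2SA\log\frac{2H^2}{\dmin}\Big)\ \text{rounds and communication cost}\ O\Big(MH^2SA\log\frac{2H^2}{\dmin}\Big).
\]
On an arbitrary MDP, the same two bounds hold surely up to time $T$ with $\log(2+T)$ in place of the logarithm.
\end{theorem}

FedQ-Hoeffding synchronizes at the first signal, whereas our server waits for $M$ signals. The comparison of communication costs is not affected, because we pay for every signal. The cost implied by \eqref{oldcost} contains the terms $M^2H^4S^2A$ and $MH^3S\log T$. Even if each signal were counted as a round, our round bound would grow only by a factor $O(M)$ and would remain independent of $T$.

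Closing a stage changes the policy at one pair at most, and our proof bounds the number of stages. This gives the following single-agent result.

\begin{corollary}
For $M=1$ and any G-MDP, with probability at least $1-p$, the local and global switching costs of an infinite run of FedQ-Certify are $O(H^2SAL)$.
\end{corollary}

For comparison, the global switching bound of \citet{zhang2025gap} contains $H^2\log T$. The local switching bound of \citet{zhang2026var} contains $H^2S\log T$, even when all optimal actions are unique.

\subsection{Optimal Number of Rounds}
The next theorem applies to every algorithm that uses one deterministic policy per round, whatever its memory and message sizes.

\begin{theorem}\label{thm:lower}
Let $S\ge3$, $(A-1)(H-1)\ge4$, $B\ge1$, and $D=\lceil40000B\rceil+1$. Fix a schedule of active agents with $\hat T$ steps in total. Suppose that an algorithm has $\EE[\mathrm{Regret}(T)]\le B/\dmin$ for all MDPs of this size and all sequences of initial states. Then for each $\Delta\in[0,1/4]$ there are an MDP $\mathcal M_\Delta$ and a sequence of initial states for which, with probability at least $1/2$,
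\[
K\ge\frac{(S-2)(A-1)(H-1)}{4}\,J,\qquad J=\Big\lfloor\log_D\Big(\frac1S\min\Big\{\frac{\hat T}{H},\frac1{128\Delta^2}\Big\}\Big)\Big\rfloor .
\]
If $\Delta>0$, then $\mathcal M_\Delta$ is a G-MDP with $\dmin=\Delta$. The MDP $\mathcal M_0$ has tied optimal actions and $\dmin=1/2$, and in this case we read $1/0$ as $\infty$.
\end{theorem}

For $\Delta=0$ and $B$ polylogarithmic in $T$, the bound grows like $\log T/\log\log T$. Thus the first part of Theorem~\ref{thm:cost} cannot hold for all MDPs. When $S=3$ the construction has a fixed initial state, so this conclusion does not depend on adversarial initialization.

The lower bound is attained if the server may estimate transitions. Appendix~\ref{app:vi} defines such a variant, FedVI-Certify, with a growth parameter $\gamma$.

\begin{theorem}\label{thm:vi}
For every integer $\gamma\ge2$, MDP, and adversary, with probability at least $1-p$, FedVI-Certify satisfies
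\[
\mathrm{Regret}(T)\lesssim\Lambda:=\gamma\Big(\frac{H^4SA\iota}{\dmin}+H^3S^2A\iota L\Big)+MH^2SA\qquad\text{for all }T.
\]
On the same event, an infinite run on a G-MDP has $K\lesssim HSA(1+L/\log\gamma)$.
\end{theorem}

With $p=1/\hat T$, the argument after Theorem~\ref{thm:regret} bounds the expected regret by $\gamma B_0/\dmin$, where $B_0=CH^5S^2A(M+\log(MSA\hat T))$. Let $B\ge B_0^2$ and take $\gamma=\lfloor B/B_0\rfloor$, so that $\log\gamma\gtrsim\log B$. The two theorems then match whenever $\sqrt{H/\hat T}\le\Delta\le B^{-C}$. In this range, among algorithms with expected regret $B/\dmin$, the least number of rounds that can be guaranteed with probability $3/4$ on all G-MDPs with minimum gap $\Delta$ is
\[
\Theta\big(HSA\log(1/\Delta)/\log B\big).
\]

\section{Bounding the Regret}\label{sec:regret}
Appendix~\ref{app:event} defines an event $\mathcal E$ of probability at least $1-p$ that concerns the entire infinite run. The rest of the analysis of FedQ-Certify is deterministic on $\mathcal E$. We fix an arbitrary slot, and $\sum_v$ ranges over the recorded visits $v$ made up to the end of that slot. The triple of $v$ is $x_v$.

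\begin{lemma}\label{lem:valid}
On $\mathcal E$, at all times and for all triples,
\begin{equation}\label{invariant}
0\le Q^\lo\le Q^\star\le Q^\up\le\tfrac12(Q^\ex+Q^\star),\qquad Q^\ex\le2H.
\end{equation}
In particular, $Q^\ex\ge Q^\star$, and $\pi_h(s)$ is optimal whenever $(s,h)$ is certified.
\end{lemma}

It follows that unrecorded visits have zero gap. For a recorded visit, define the \emph{width} $w(v)=(Q^\ex-Q^\lo)(x_v)\in[0,2H]$, using the tables in force at $v$. For $\epsilon\in(0,2H]$, put
\[
L_\epsilon=\log_2(2H^2/\epsilon)\ge1,\qquad\bi_\epsilon=\iota_0+L_\epsilon .
\]
The next lemma is a coarse bound on large widths. We use it both to count rounds and to control the error of the reference function.

\begin{lemma}\label{lem:width}
Let $\mathcal V$ be either the set of opening visits or the set of recorded visits at one given step. On $\mathcal E$, for all $\epsilon\in(0,2H]$,
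\[
\sum_{v\in\mathcal V}(w(v)-\epsilon)_+\lesssim\frac{H^5SA\bi_\epsilon}{\epsilon}+H^3SAm_0.
\]
\end{lemma}

The sharp horizon dependence comes from the following bound. Let $\sigma^2(x)=\VV^\star(x)+H\beta^2$ and $\Sigma=\mathbb W+H^2\beta^2\le2H^2$. With $\sigma^2(x)/0=\infty$, define
\[
\Phi_\epsilon=\bi_\epsilon\sum_x\min\Big\{\frac{\sigma^2(x)}{\Delta(x)},\frac\Sigma\epsilon\Big\}+H^4SA\bi_\epsilon L_\epsilon+MH^3SA.
\]

\begin{lemma}\label{lem:gaps}
On $\mathcal E$, we have $\sum_v\Delta(x_v)\lesssim\Phi_{\dmin}$. Moreover, $\sum_v\Delta(x_v)\lesssim\Phi_\epsilon+\epsilon\hat T/H$ for all $\epsilon\in(0,H]$.
\end{lemma}

The three lemmas are proved in Appendices~\ref{app:key} and~\ref{app:regret}.

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Unrecorded visits have zero gap, so part (E3) of the event $\mathcal E$ gives
\[
\mathrm{Regret}(T)\le2\sum_v\Delta(x_v)+2H^2\iota_0.
\]
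Since $\bi_{\dmin}\lesssim\iota$, the first part of Lemma~\ref{lem:gaps} yields \eqref{fine}. For \eqref{minimax}, use the second part with $\epsilon=\min\{H,(H^4SA\tilde\iota/\hat T)^{1/2}\}$. Then $L_\epsilon\le\bi_\epsilon\lesssim\tilde\iota$, and the first term of $\Phi_\epsilon$ is $O(H^3SA\tilde\iota/\epsilon)$. Both this term and $\epsilon\hat T/H$ are $O((H^2SA\hat T\tilde\iota)^{1/2}+H^2SA\tilde\iota)$.
\end{proof}

\section{Bounding the Communication Cost}
\subsection{Bounding the Number of Recorded Episodes}
Let $N$ be the number of episodes, up to the fixed slot, that contain a recorded visit. This is also the number of opening visits.

\begin{lemma}\label{lem:episodes}
For a G-MDP, on $\mathcal E$, every opening visit $v$ has $w(v)\ge\dmin/2$. Consequently,
\[
N\lesssim\frac{H^5SA\bi_{\dmin}}{\dmin^2}+\frac{H^3SAm_0}{\dmin}.
\]
\end{lemma}

\begin{proof}
Let $x=(s,a,h)$ be the triple of $v$. The pair $(s,h)$ is uncertified, so some $x'=(s,a',h)$ with $a'\ne a$ has $Q^\up(x')>Q^\lo(x)$. The action $a$ is greedy, so $Q^\ex(x')\le Q^\ex(x)$ and $V_h^\star(s)\le Q^\ex(x)$. The latter gives $\Delta(x)\le w(v)$. By \eqref{invariant},
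\[
Q^\star(x')\ge2Q^\up(x')-Q^\ex(x')>2Q^\lo(x)-Q^\ex(x),
\]
and hence $\Delta(x')\le Q^\ex(x)-Q^\star(x')<2w(v)$.

All earlier pairs in the episode were certified, so all earlier actions were optimal and $s\in\mathcal S_h^\star$. At most one of $a$ and $a'$ is then optimal. Therefore $\dmin\le\max\{\Delta(x),\Delta(x')\}\le2w(v)$.

Now apply Lemma~\ref{lem:width} to the opening visits with $\epsilon=\dmin/4$. Each of the $N$ summands is at least $\dmin/4$, which gives the bound on $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}
Let $N(x)$ be the number of recorded visits to $x$. If $x$ has completed $\ell$ epochs, then $N(x)\ge Hm_0(2^\ell-1)$ by \eqref{length}, and $x$ has begun at most $H(\ell+1)$ stages. Also $\sum_xN(x)\le HN$. By Jensen's inequality, the total number of stages begun is at most
\begin{equation}\label{stagecount}
H\sum_x\Big(1+\log_2\Big(1+\frac{N(x)}{Hm_0}\Big)\Big)\le H^2SA\Big(1+\log_2\Big(1+\frac{N}{HSAm_0}\Big)\Big).
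\end{equation}
Each round starts with the beginning of a stage, and each stage costs $O(M)$ scalars. It therefore suffices to bound \eqref{stagecount}.

On any MDP we have $N\le MT/H$ and $m_0\ge M$, which proves the second claim. On a G-MDP, we combine Lemma~\ref{lem:episodes} with $m_0\ge H\iota_0$ and $\bi_{\dmin}\le2L\iota_0$ to get
\[
\frac N{HSAm_0}\lesssim\frac{H^3L}{\dmin^2}+\frac{H^2}{\dmin}\le2^{3L}.
\]
So \eqref{stagecount} is $O(H^2SAL)$. This bound does not depend on the slot, so it holds for the infinite run.\qed

\section{Conclusion}
On G-MDPs, federated $Q$-learning needs only a finite amount of communication, and this is compatible with a leading regret term of order $H^3SA\log T/\dmin$. With one deterministic policy per round, finite communication cannot be guaranteed once optimal actions may be tied. Two questions remain open here. Our model-free round bound is a factor $H$ above the model-based one, and we do not know whether this factor is necessary. Our regret bound also keeps the term $|Z_{\rm opt}|/\dmin$ that is typical of optimistic methods, which multi-step bootstrapping \citep{xu2021} might reduce.

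\appendix
\bigskip\noindent\textbf{Organization of the appendix.} Appendix~\ref{app:related} discusses related work, and Appendix~\ref{app:tech} collects elementary tools. Appendix~\ref{app:key} defines the good event, proves Lemma~\ref{lem:valid}, and sets up the recursion over steps. Appendix~\ref{app:regret} proves Lemmas~\ref{lem:width} and~\ref{lem:gaps}. Appendices~\ref{app:lower} and~\ref{app:vi} prove Theorems~\ref{thm:lower} and~\ref{thm:vi}.

\section{Related Work}\label{app:related}
\textbf{Suboptimality Gap.} Logarithmic regret for $Q$-learning is due to \citet{yang2021}. \citet{zheng2025gap} improved it with variance reduction. Bounds with individual gaps appear in \citet{xu2021}, \citet{zhang2025fine}, and \citet{zhang2026var}. When variances are of order $H^2$, these model-free bounds charge at least $H^4$ per triple, whereas \eqref{fine} charges $H^2$. Clipping comes from the model-based analysis of \citet{simchowitz2019}. \citet{dann2021} allowed general thresholds, counted from the first suboptimal action of an episode, and obtained terms with individual variances. \citet{chen2025} obtained the $H^2$ dependence through a conditional total variance. Our threshold adapts these ideas to $Q$-learning. High-probability regret that is free of $T$ is familiar from bandits \citep{abbasi2011}.

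\medskip\noindent\textbf{$Q$-Learning and Variance Reduction.} The recursion over steps with a factor $1+O(1/H)$ originates with \citet{jin2018}. Stages and the online reference-advantage decomposition are due to \citet{zhang2020}, who build on variance-reduced value iteration \citep{sidford2018}. \citet{li2021} used lower bounds to decide when a reference is accurate. Our reference is frozen for each epoch, so its correction in \eqref{target} is the same for all three tables.

\medskip\noindent\textbf{Certification.} \citet{dann2019} used upper and lower values to certify policies. \citet{xu2021} treated states with a known optimal action separately, with the aim of reducing regret. The inflated exploration bonus follows the bandit algorithm UCB$_\alpha$ of \citet{degenne2019}.

\medskip\noindent\textbf{Communication and Switching Cost.} The closest results to Theorem~\ref{thm:cost} are those of \citet{zhang2025gap,zhang2025lowcost}. Its bandit counterpart is the $O(MA\log(1/\dmin))$ cost of \citet{yang2023}. Waiting for $M$ signals is a standard device for distributed counting \citep{cormode2011}. FedVI-Certify adds our recording rule to UCBVI \citep{azar2017}, which \citet{labbi2025} studied in the federated setting. Our lower bound combines the multiscale argument for batched bandits \citep{gao2019} with an MDP in which a deterministic policy can test only one transition, as in \citet{bai2019} and \citet{qiao2022}.

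\section{Technical Lemmas}\label{app:tech}
\begin{lemma}[Bernstein's inequality]\label{lem:bern}
Consider $n$ i.i.d.\ variables with variance $\sigma^2$ and values in an interval of length $c$. With probability at least $1-2e^{-t}$, their average is within $\sqrt{2\sigma^2t/n}+ct/n$ of their mean.
\end{lemma}

\begin{lemma}\label{lem:mart}
Let $X_i\in[0,c]$ be adapted to $(\mathcal F_i)$, and let $\mu_i=\EE[X_i\mid\mathcal F_{i-1}]$. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-t}$:
\[
\sum_{i\le n}\mu_i\le2\sum_{i\le n}X_i+2ct,\qquad\qquad\sum_{i\le n}X_i\le2\sum_{i\le n}\mu_i+ct.
\]
\end{lemma}
\begin{proof}
Rescale so that $c=1$. On $[0,1]$ we have $e^{-z}\le1-z/2$ and $e^z\le1+2z$. Hence $\exp\sum_{i\le n}(\mu_i/2-X_i)$ and $\exp\sum_{i\le n}(X_i-2\mu_i)$ are nonnegative supermartingales that start at $1$. Apply Ville's inequality.
\end{proof}

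\begin{lemma}\label{lem:geo}
If $m_{\ell+1}\ge2m_\ell>0$ for all $\ell$, and $a,t>0$, then $\sum_\ell m_\ell(a/\sqrt{m_\ell}-t)_+\le4a^2/t$.
\end{lemma}
\begin{proof}
A nonzero term has $\sqrt{m_\ell}<a/t$ and is at most $a\sqrt{m_\ell}$. These upper bounds grow by a factor of at least $\sqrt2$, so their sum is at most $(a^2/t)/(1-2^{-1/2})$.
\end{proof}

\section{Key Lemmas}\label{app:key}
\subsection{The Good Event}\label{app:event}
Define $G_{H+1}=0$ and $G_h(s)=\max_a\{\sigma^2(s,a,h)+\PP_{(s,a,h)}G_{h+1}\}$. These functions are deterministic, and $0\le G_h\le\Sigma$. A \emph{window} is a set of consecutive recorded visits to one triple. Let $\mathcal E$ be the event that the following hold for all $x=(s,a,h)$ and $\ell\ge1$.

\begin{itemize}
\item[(E1)] Suppose that epoch $\ell-1$ of $x$ begins, and let $(R,\rho)=(R^{x,\ell-1},\rho^{x,\ell-1})$. For each window $I$ among the next $4Hm_\ell$ recorded visits to $x$, and each $f\in\{R,\ (R-\PP_xR)^2,\ V^\star_{h+1}-R,\ \rho^2,\ G_{h+1}\}$,
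\[
|(\hP_I-\PP_x)f|\le\sqrt{2\VV_x(f)\iota_\ell/|I|}+(\max f-\min f)\iota_\ell/|I|.
\]
\item[(E2)] Let $\rho^i$ be the function $\rho_{h+1}$ in force at visit $i$. For each window $I$ among the first $4Hm_\ell$ recorded visits to $x$,
\[
\sum_{i\in I}\PP_x(\rho^i)^2\le2\sum_{i\in I}\rho^i(s_i')^2+2H^2\iota_\ell.
\]
\item[(E3)] For every $n$, the regret of the first $n$ episodes is at most $2H^2\iota_0$ plus twice the sum of the gaps of all visits in them.
\end{itemize}

Whether a visit is recorded is decided before its next state is drawn. Condition on the history at the start of epoch $\ell-1$ of $x$. The five functions in (E1) are then fixed, and the next states of the subsequent recorded visits to $x$ are i.i.d.\ with law $\PP_x$. If there are too few such visits, we extend the sequence with independent draws. So Lemma~\ref{lem:bern} applies to each fixed window.

Lemma~\ref{lem:mart} gives (E2) for each fixed window, because $\rho^i$ takes values in $[0,H]$ and is known before $s_i'$ is drawn. It also gives (E3), because the sum of the gaps in an episode lies in $[0,H^2]$ and has conditional mean $(V_1^\star-V_1^{\pi^u})(s_1^u)$. A union bound shows that $\mathcal E$ fails with probability at most
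\[
e^{-\iota_0}+11HSA\sum_{\ell\ge1}(4Hm_\ell)^2e^{-\iota_\ell}.
\]
Since $m_\ell\le2^{\ell+1}MH\iota_0$, this is at most $p$ when $c_0$ is a large enough absolute constant. The union is over all windows, so (E1) and (E2) apply to stages and epochs despite their random endpoints. By \eqref{length}, epochs $0,\dots,\ell$ together contain fewer than $4Hm_\ell$ visits.

\subsection{Proof of Lemma~\ref{lem:valid}}
We prove \eqref{invariant} by induction over synchronizations, together with
\begin{equation}\label{refvalid}
0\le R_h\le V_h^\star\le R_h+\rho_h.
\end{equation}
Both hold initially. Taking maxima over actions in \eqref{invariant} gives
\begin{equation}\label{vinv}
0\le V^\lo\le V^\star\le V^\up\le\tfrac12(V^\ex+V^\star).
\end{equation}
Consider an update, with the notation of \eqref{target}. The Bellman equation gives
\begin{equation}\label{error}
\hat Q^\bullet-Q^\star(x)=\avg_{i\in I}(V_{h+1}^{\bullet,i}-V^\star_{h+1})(s_i')+\xi+\lambda_\bullet b_I,
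\end{equation}
where $\xi=(\hP_I-\PP_x)(V^\star_{h+1}-R)+(\hP_F-\PP_x)R$ is the same for the three tables.

\medskip\noindent\textbf{The bonus dominates $\xi$.} We have $|I|\ge m_\ell$ and $|F|\ge Hm_\ell/2\ge m_\ell\ge\iota_\ell$. By the induction hypothesis, $0\le R\le H$ and $0\le V^\star_{h+1}-R\le\rho\le H$. So (E1) gives
\begin{equation}\label{xi}
|\xi|\le\sqrt{2(\PP_x\rho^2)\iota_\ell/m_\ell}+\sqrt{2\VV_x(R)\iota_\ell/|F|}+2H\iota_\ell/m_\ell.
\end{equation}
The functions $\rho^2$ and $(R-\PP_xR)^2$ take values in $[0,H^2]$. For either of them, $\VV_x(f)\le H^2\PP_xf$. Thus (E1) and the AM--GM inequality give, for $I'\in\{I,F\}$,
\begin{equation}\label{mult}
|(\hP_{I'}-\PP_x)f|\le\tfrac12\PP_xf+2H^2\iota_\ell/|I'|.
\end{equation}
Moreover, $\hP_F(R-\PP_xR)^2=\hat\VV_F(R)+((\hP_F-\PP_x)R)^2$. The last square is at most $3H^2\iota_\ell/|F|$, by (E1) and $\VV_x(R)\le H^2/4$. Therefore
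\[
\PP_x\rho^2\le2\hP_I\rho^2+4H^2\iota_\ell/m_\ell,\qquad\VV_x(R)\le2\hat\VV_F(R)+10H^2\iota_\ell/|F|.
\]
Substituting into \eqref{xi} and using $\sqrt8+\sqrt{20}+2<10$, we obtain $|\xi|\le b_I$.

\medskip\noindent\textbf{The induction step.} By \eqref{vinv} and \eqref{error}, $\hat Q^\lo\le Q^\star(x)\le\hat Q^\up$. We also have $2(V^{\up,i}-V^\star)\le V^{\ex,i}-V^\star$ and $2(\xi+b_I)\le\xi+3b_I$. Hence $2\hat Q^\up\le\hat Q^\ex+Q^\star(x)$, and so
\[
2\min\{Q^\up(x),\hat Q^\up\}\le\min\{Q^\ex(x),\hat Q^\ex\}+Q^\star(x).
\]
Thus \eqref{monotone} preserves \eqref{invariant}. Rule \eqref{refrule} then preserves \eqref{refvalid}, because $0\le V^\lo\le V^\star\le V^\ex$.\qed

\subsection{Size of the Bonus}
By \eqref{mult}, $\hP_I\rho^2\lesssim\PP_x\rho^2+H^2\iota_\ell/m_\ell$ and $\hat\VV_F(R)\lesssim\VV_x(R)+H^2\iota_\ell/|F|$. Also $\VV_x(R)\le2\VV^\star(x)+2\PP_x\rho^2$ and $|F|\ge Hm_\ell/2$. So on $\mathcal E$, every closed stage $I$ of an epoch $\ell\ge1$ of $x$ satisfies
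\begin{equation}\label{bonussize}
b_I\lesssim\sqrt{\frac{\VV^\star(x)\iota_\ell}{Hm_\ell}}+\sqrt{\frac{\PP_x(\rho^{x,\ell-1})^2\,\iota_\ell}{m_\ell}}+\frac{H\iota_\ell}{m_\ell}\lesssim H\sqrt{\frac{\iota_\ell}{m_\ell}}.
\end{equation}
By \eqref{params}, the last expression is at most $H\sqrt{(1+\ell)2^{-\ell}}$, whereas $\epsilon/(4H)=H2^{-L_\epsilon-1}$. Hence there is an absolute constant $C_1$ such that, for all $\epsilon\in(0,2H]$,
\begin{equation}\label{cutoff}
4b_I+\epsilon\sqrt{\iota_\ell/m_\ell}\le\frac\epsilon{4H}\ \text{ if }\ell>C_1L_\epsilon,\qquad\text{and}\qquad\iota_\ell\lesssim\bi_\epsilon\ \text{ if }\ell\le C_1L_\epsilon.
\end{equation}

\subsection{Recursion over Steps}
For a recorded visit $v$ at a step $h<H$, let $v^+$ be the next visit in the same episode. The map $v\mapsto v^+$ is a bijection from the recorded visits at step $h$ to the recorded visits at step $h+1$ that are not opening visits. When $h=H$, every function of $v^+$ is taken to be $0$.

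Stage lengths are known only up to a factor $2$, so we do not charge a visit to the stage just before it. Instead, let $\kappa=1+4/H\le3$. If $v$ is the $n$-th recorded visit to $x$, let $I(v)$ be the stage of $x$ that contains visit number $\lceil n/\kappa\rceil$. Call $v$ \emph{early} if $I(v)$ belongs to epoch $0$ or $1$, and \emph{late} otherwise. For a function $y$ on recorded visits, define
\[
(\mathcal Ty)(v)=\avg_{i\in I(v)}y(i^+)\ \text{ if $v$ is late},\qquad(\mathcal Ty)(v)=0\ \text{ if $v$ is early}.
\]

\begin{lemma}\label{lem:assign}
(a) If $v$ is late, then $I(v)$ was closed before the slot of $v$.
(b) A closed stage $I$ equals $I(v)$ for at most $(1+5/H)|I|$ visits $v$.
(c) Each triple has at most $18Hm_0$ early visits, and at most $7Hm_\ell$ late visits with $I(v)$ in epoch $\ell$.
\end{lemma}
\begin{proof}
(a) The stage that contains $v$ lies in some epoch $\ell\ge2$. Let $n_0$ be the number of visits before that stage. Then $n_0\ge Hm_{\ell-1}=Hm_\ell/2$, so $n\le n_0+2m_\ell\le\kappa n_0$. Hence $\lceil n/\kappa\rceil\le n_0$.

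(b) The relevant integers $n$ lie in an interval of length $\kappa|I|$. There are at most $\kappa|I|+1$ of them, and $|I|\ge m_0\ge H$.

(c) Epochs $0$ and $1$ hold at most $6Hm_0$ visits, so an early visit has $n\le6\kappa Hm_0$. Epoch $\ell$ holds at most $2Hm_\ell$ visits, so (a) and (b) give the second bound.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $y,z,g$ be nonnegative functions on recorded visits with $y+z\le g+\mathcal Ty$. Then each of the following is at most $e^5\sum_vg(v)$: the sum of $z$ over all recorded visits, the sum of $y$ over the opening visits, and the sum of $y$ over the recorded visits at any one step.
\end{lemma}
\begin{proof}
Let $y_h,z_h,g_h$ be the sums over the recorded visits at step $h$. Let $o_h$ be the sum of $y$ over the opening visits at step $h$. Then $o_1=y_1$, and we set $y_{H+1}=o_{H+1}=0$. With $\alpha=1+5/H$, Lemma~\ref{lem:assign}(a,b) gives
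\[
y_h+z_h\le g_h+\alpha(y_{h+1}-o_{h+1}).
\]
Multiply by $\alpha^{h-1}$ and sum over $h$ to get $\sum_h\alpha^{h-1}(o_h+z_h)\le\sum_h\alpha^{h-1}g_h$. Since $\alpha^H\le e^5$, the first two claims follow. The third follows by unrolling $y_h\le g_h+\alpha y_{h+1}$.
\end{proof}

For a visit $v$ to $(s,a,h)$, let $d(v)=V_h^\ex(s)-V_h^\star(s)\ge0$, using the table in force at $v$. The policy is greedy, so
\begin{equation}\label{greedy}
d(v)+\Delta(x_v)=(Q^\ex-Q^\star)(x_v)\le2H,\qquad V_h^\ex(s)-V_h^\lo(s)\le w(v).
\end{equation}
Suppose that $v$ is late. By Lemma~\ref{lem:assign}(a) and \eqref{monotone}, the tables at $v$ satisfy $Q^\ex(x_v)\le\hat Q^\ex$ and $Q^\lo(x_v)\ge\hat Q^\lo$ for the estimates computed from $I(v)$. The tables do not change within an episode. So \eqref{error}, \eqref{greedy}, and $|\xi|\le b_{I(v)}$ give, on $\mathcal E$,
\begin{equation}\label{recursions}
w(v)\le4b_{I(v)}+(\mathcal Tw)(v),\qquad d(v)+\Delta(x_v)\le4b_{I(v)}+(\mathcal Td)(v).
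\end{equation}

\section{Proofs of Lemmas~\ref{lem:width} and~\ref{lem:gaps}}\label{app:regret}
\subsection{Proof of Lemma~\ref{lem:width}}
For $v$ at step $h$, put $y(v)=(w(v)-\epsilon(H-h+1)/H)_+\ge(w(v)-\epsilon)_+$. Let $g(v)=2H$ for early visits and $g(v)=(4b_{I(v)}-\epsilon/H)_+$ for late ones. Then \eqref{recursions} gives $y\le g+\mathcal Ty$. By \eqref{bonussize}, \eqref{cutoff}, Lemma~\ref{lem:assign}(c), and Lemma~\ref{lem:geo},
\[
\sum_vg(v)\le\sum_x\Big[36H^2m_0+\sum_\ell7Hm_\ell\Big(CH\sqrt{\frac{\bi_\epsilon}{m_\ell}}-\frac\epsilon H\Big)_+\Big]\lesssim HSA\Big(H^2m_0+\frac{H^4\bi_\epsilon}\epsilon\Big).
\]
Lemma~\ref{lem:sum} with $z=0$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:gaps}}
Fix $\epsilon\in(0,H]$, and write $\bi=\bi_\epsilon$ and $\Delta(v)=\Delta(x_v)$.

\medskip\noindent\textbf{Step 1: The clipping level.} Let $\eta=\epsilon/(4\Sigma)$ and
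\[
\Gamma_h(s)=\eta G_h(s)+\frac{\epsilon(H-h+1)}{4H}\in[0,\epsilon/2].
\]
We write $\Gamma(v)$ for its value at the state and step of $v$. Let $v$ be a late visit to $x=(s,a,h)$ with $I=I(v)$ in epoch $\ell$. By (E1), $|(\hP_I-\PP_x)G_{h+1}|\le2\Sigma\sqrt{\iota_\ell/m_\ell}$. The definition of $G$ then gives
\[
\Gamma(v)\ge\eta\sigma^2(x)+\frac\epsilon{4H}+\PP_x\Gamma_{h+1}\ge\eta\sigma^2(x)+\frac\epsilon{4H}+(\mathcal T\Gamma)(v)-\epsilon\sqrt{\iota_\ell/m_\ell}.
\]
For such a visit, define
\[
\zeta(v)=4b_I+\epsilon\sqrt{\iota_\ell/m_\ell}-\eta\sigma^2(x)-\frac{\epsilon}{4H},
\]
and put $\zeta(v)=2H$ for early visits. Let $g=(\zeta-\Delta/4)_+$. By \eqref{recursions} for late visits and \eqref{greedy} for early ones, $d-\Gamma+\Delta\le\zeta+\mathcal T(d-\Gamma)$. Therefore
\begin{equation}\label{core}
d-\Gamma+\tfrac34\Delta\le g+\mathcal T(d-\Gamma).
\end{equation}
Steps 2 and 3 show that $\sum_vg(v)\lesssim\Phi_\epsilon$.

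\medskip\noindent\textbf{Step 2: The error of the reference.} For each epoch $\ell\ge2$ that $x$ has begun, let $F'$ be epoch $\ell-2$ of $x$, and put
\[
u_{x,\ell}=\sum_{i\in F'}(w(i^+)-\epsilon)_+^2.
\]
Rule \eqref{refrule} never increases a radius, so $\rho^{x,\ell-1}\le\rho^i$ for all $i\in F'$. The rule also ensures that $\rho_h\le\max\{\beta,2(V_h^\ex-V_h^\lo)\}$ in every slot. By \eqref{greedy},
\[
\rho^i(s_i')^2\le\beta^2+4w(i^+)^2\le\beta^2+8\epsilon^2+8(w(i^+)-\epsilon)_+^2.
\]
Since $|F'|\ge Hm_\ell/4$, (E2) gives
\begin{equation}\label{rhobound}
\PP_x(\rho^{x,\ell-1})^2\lesssim\beta^2+\epsilon^2+\frac{u_{x,\ell}+H^2\iota_\ell}{Hm_\ell}.
\end{equation}
Different pairs $(x,\ell)$ use disjoint sets of visits. Also $w\le2H$, and $\bi_t\le\bi$ for $t\ge\epsilon$. Applying Lemma~\ref{lem:width} at each of the $H$ steps, we get
\begin{equation}\label{usum}
\sum_{x,\ell}u_{x,\ell}\le\sum_v(w(v)-\epsilon)_+^2=2\int_\epsilon^{2H}\sum_v(w(v)-t)_+\,dt\lesssim H^6SA\bi L_\epsilon+H^5SAm_0.
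\end{equation}

\noindent\textbf{Step 3: Summing $g$.} By Lemma~\ref{lem:assign}(c), early visits contribute $O(H^3SAm_0)$. Let $v$ be a late visit to $x$ with $I(v)$ in epoch $\ell$. If $\ell>C_1L_\epsilon$, then $g(v)=0$ by \eqref{cutoff}. Otherwise $\iota_\ell\lesssim\bi$. We insert \eqref{rhobound} into \eqref{bonussize} and use $\sqrt{Hu_{x,\ell}\bi}\le H^3\bi+u_{x,\ell}/H^2$. This gives
\[
g(v)\le\Big(C\sqrt{\frac{\sigma^2(x)\bi}{Hm_\ell}}-\eta\sigma^2(x)-\frac{\Delta(x)}4\Big)_++\Big(C\epsilon\sqrt{\frac\bi{m_\ell}}-\frac\epsilon{4H}\Big)_++C\,\frac{H^3\bi+u_{x,\ell}/H^2}{Hm_\ell}.
\]
There are at most $7Hm_\ell$ such visits. We multiply by this number and sum over $\ell\le C_1L_\epsilon$. By Lemma~\ref{lem:geo}, the first term contributes, for each $x$,
\[
O\Big(\frac{\sigma^2(x)\bi}{\eta\sigma^2(x)+\Delta(x)/4}\Big)=O\Big(\bi\min\Big\{\frac{\sigma^2(x)}{\Delta(x)},\frac\Sigma\epsilon\Big\}\Big).
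\]
By the same lemma, the second term contributes $O(H^2\epsilon\bi)=O(H^3\bi)$ for each $x$. By \eqref{usum}, the third term contributes $O(H^4SA\bi L_\epsilon+H^3SAm_0)$ over all $x$. As $m_0\le M+H\iota_0$, we conclude that $\sum_vg(v)\lesssim\Phi_\epsilon$.

\medskip\noindent\textbf{Step 4: The first claim.} Take $\epsilon=\dmin$ and $y=(d-\Gamma)_+$. We claim that
\[
y+\Delta/4\le g+\mathcal Ty.
\]
If $\Delta(v)=0$, this follows by taking positive parts in \eqref{core}. If $\Delta(v)>0$, then $\Gamma(v)\le\Delta(v)/2$. Hence $y(v)\le d(v)\le d(v)-\Gamma(v)+\Delta(v)/2$, and \eqref{core} applies again. Lemma~\ref{lem:sum} now gives $\sum_v\Delta(v)\le4e^5\sum_vg(v)\lesssim\Phi_{\dmin}$.

\medskip\noindent\textbf{Step 5: The second claim.} For general $\epsilon$, take $y=d-\Gamma+\epsilon/2\ge0$. Let $g'(v)=\epsilon/2$ if $v$ is early or occurs at step $H$, and $g'(v)=0$ otherwise. Then \eqref{core} gives $y+\frac34\Delta\le g+g'+\mathcal Ty$. We have $\sum_vg'(v)\lesssim H^3SAm_0+\epsilon\hat T/H$, so Lemma~\ref{lem:sum} gives the result.\qed

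\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\textbf{The instances.} The states are $1,\dots,S-2$ and two absorbing states $s_+$ and $s_-$. The actions are $0,\dots,A-1$.

At a state $i\in[S-2]$, every action pays $1/2$ at steps $h<H$ and $0$ at step $H$. Action $0$ stays at $i$. A triple $x=(i,a,h)$ with $a\ge1$ and $h<H$ is called an \emph{arm}. It leads to $s_+$ with probability $1/2+2\mu_x$, and to $s_-$ otherwise. Each state $i$ has $k=(A-1)(H-1)\ge4$ arms. At $s_+$ and $s_-$, action $0$ pays $1/2$, except that it pays $1$ at $s_+$ in step $H$. The other actions pay $0$ there.

A deterministic policy started from $i$ pulls at most one arm, and the policy determines which one. The best return after pulling $x$ is $H/2+1/4+\mu_x$ for the whole episode, and pulling no arm returns $(H-1)/2$. If all $\mu_x$ lie in $\{0,\nu\}$ with $\nu\le1/4$, then every positive gap equals $\nu$ or is at least $1/2$.

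In $\mathcal M_\Delta$, set $\mu_{(i,1,1)}=\Delta$ for all $i$ and $\mu_x=0$ for the other arms, with $\mathcal S_1=[S-2]$. For $\Delta>0$, the only optimal behavior is action $1$ at step $1$ followed by action $0$. So $\mathcal M_\Delta$ is a G-MDP with $\dmin=\Delta$. In $\mathcal M_0$, all arms are optimal and $\dmin=1/2$.

We may assume that $J\ge1$. Split the first $(S-2)D^J$ episodes into $S-2$ consecutive blocks of length $D^J$, and start every episode of block $i$ at state $i$. Later episodes start at state $1$. For $0\le j<J$, \emph{period} $(i,j)$ consists of episodes $D^j+1,\dots,D^{j+1}$ of block $i$.

\medskip\noindent\textbf{Each arm is likely to be pulled in each period.} Fix a period $(i,j)$ and an arm $x$ of state $i$. Let $\mathcal B$ be the event that $x$ is not pulled in this period. Let $\mathcal M'$ be $\mathcal M_0$ with $\mu_x$ raised to $\nu=1/(50\sqrt{D^j})$. In $\mathcal M'$, each episode of the period that does not pull $x$ has regret at least $\nu$. The regret guarantee gives $\PP_{\mathcal M'}(\mathcal B)\,\nu(D-1)D^j\le B/\nu$, so
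\[
\PP_{\mathcal M'}(\mathcal B)\le\frac{2500B}{D-1}\le\frac1{16}.
\]
Draw the outcomes of all arms in advance. Arm $x$ is pulled at most $D^j$ times before the period. Hence $\mathcal B$ is determined by the first $D^j$ outcomes of $x$, the outcomes of the other arms, and the internal randomness of the algorithm. The Kullback--Leibler divergence of $\mathrm{Ber}(1/2+2\nu)$ from $\mathrm{Ber}(1/2)$ is at most $16\nu^2$. By Pinsker's inequality,
\[
\PP_{\mathcal M_0}(\mathcal B)\le\frac1{16}+\sqrt{8D^j\nu^2}\le\frac18.
\]

\noindent\textbf{Counting rounds.} There are $(S-2)Jk$ pairs consisting of a period and an arm of its state. By Markov's inequality, with probability at least $3/4$ under $\mathcal M_0$, the arm is pulled in the period for at least half of these pairs. A period in which $k'$ distinct arms are pulled contains at least $k'-1$ policy changes. On this event,
\[
K\ge(S-2)J(k/2-1)\ge(S-2)Jk/4.
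\]
The event depends only on the first $n=(S-2)D^J\le1/(128\Delta^2)$ episodes, and each of them pulls at most one arm. By the chain rule and Pinsker's inequality, its probabilities under $\mathcal M_\Delta$ and $\mathcal M_0$ differ by at most $\sqrt{8n\Delta^2}\le1/4$.\qed

\section{Proof of Theorem~\ref{thm:vi}}\label{app:vi}
\textbf{The algorithm.} FedVI-Certify uses the three tables, the certificates, the recording rule, and the signals of Section~\ref{sec:alg}. It has no epochs and no reference function. Stage $\ell=0,1,\dots$ of each triple uses the parameters
\[
m_\ell=\gamma^\ell M\lceil S\iota_0/M\rceil,\qquad\iota_\ell=\iota_0+c_0\log_2\gamma^\ell,
\]
with $\iota_0$ as before. Then \eqref{length} still holds, and
\begin{equation}\label{viparams}
S\iota_\ell/m_\ell\le(1+\log_2\gamma^\ell)/\gamma^\ell\le1.
\end{equation}
When stage $\ell$ of $x$ closes, the agents upload the reward and their next-state counts. The server lets $\hP_x$ be the empirical law from this stage and sets $b(x)=2H\sqrt{\iota_\ell/m_\ell}$. It then goes through $h=H,\dots,1$. For every triple at step $h$ that has a closed stage, it applies \eqref{monotone} with
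\[
\hat Q^\bullet=r(x)+\hP_xV^\bullet_{h+1}+\lambda_\bullet b(x).
\]
Finally, it broadcasts the policy and the set of certified pairs.

\medskip\noindent\textbf{Concentration.} Condition on the start of a stage. Apply Lemma~\ref{lem:bern} with $t=\iota_\ell$ to $V^\star_{h+1}$ and to the indicator of each state, for every possible stage length. The total failure probability is at most $4HSA(S+1)\sum_\ell m_\ell e^{-\iota_\ell}\le p/2$. Outside the failure event,
\begin{equation}\label{viconc}
|(\hP_x-\PP_x)V^\star_{h+1}|\le b(x),\qquad\hP_x(s')\le(1+1/H)\PP_x(s')+2H\iota_\ell/m_\ell\quad\text{for all }s',
\end{equation}
where $\ell$ is the last closed stage of $x$. The induction step in the proof of Lemma~\ref{lem:valid} applies with $\xi=(\hP_x-\PP_x)V^\star_{h+1}$, so \eqref{invariant} holds. Consequently, unrecorded visits have zero gap. The first assertion of Lemma~\ref{lem:episodes} also holds, since its proof uses only \eqref{invariant}.

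\medskip\noindent\textbf{Clipped recursions.} Fix a round. For a pair $(s,h)$, let $x=(s,\pi_h(s),h)$, $w_h(s)=(Q^\ex-Q^\lo)(x)$, and $d_h(s)=(V_h^\ex-V_h^\star)(s)$. Both $w_h(s)$ and $d_h(s)+\Delta(x)$ are at most $2H$. If $x$ has a closed stage, the backward pass ensures that
\[
w_h(s)\le4b(x)+\hP_xw_{h+1},\qquad d_h(s)+\Delta(x)\le4b(x)+\hP_xd_{h+1}.
\]
Let $\epsilon=\dmin/4$ and $\theta_h=\epsilon(H-h+1)/H$. Put $y_h=(w_h-\theta_h)_+$ and $y_h'=(d_h-\theta_h)_+$, with $y_{H+1}=y'_{H+1}=0$. Let $g(x)=2H$ if $x$ has no closed stage, and otherwise let
\[
g(x)=\min\big\{2H,\ \big(4b(x)+4SH^2\iota_\ell/m_\ell-\epsilon/H\big)_+\big\}.
\]
By \eqref{viconc}, $\hP_xf\le(1+1/H)\PP_xf+4SH^2\iota_\ell/m_\ell$ whenever $0\le f\le2H$. Also, if $\Delta(x)>0$, then $y'_h(s)+\Delta(x)/2\le d_h(s)+\Delta(x)-\theta_h$. It follows that
\begin{equation}\label{virec}
y_h(s)\le g(x)+\Big(1+\frac1H\Big)\PP_xy_{h+1},\qquad y_h'(s)+\frac{\Delta(x)}2\le g(x)+\Big(1+\frac1H\Big)\PP_xy'_{h+1}.
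\end{equation}

Let $X_u\in[0,2H^2]$ be the sum of $g$ over the recorded visits of episode $u$. Let $\mu_u$ be its conditional mean given the past and the initial state. Let $q_u$ be the conditional probability that the episode has an opening visit. The step of the opening visit is a stopping time, and we unroll \eqref{virec} from it. The second inequality shows that the regret of episode $u$ is at most $2e\mu_u$. On a G-MDP we have $y_h(s)\ge\epsilon$ at an opening visit, so the first inequality gives $\epsilon q_u\le e\mu_u$.

\medskip\noindent\textbf{Summation.} Stage $0$ has fewer than $2m_0$ visits, and stage $\ell+1$ has fewer than $2\gamma m_\ell$. Hence
\[
\sum_uX_u\le\sum_x\Big[4Hm_0+\sum_\ell2\gamma m_\ell\Big(8H\sqrt{\frac{\iota_\ell}{m_\ell}}+\frac{4SH^2\iota_\ell}{m_\ell}-\frac\epsilon H\Big)_+\Big].
\]
By \eqref{viparams} and $L\ge\log_2(2H)$, a summand vanishes unless $\log_2\gamma^\ell\le CL$. There are $O(L)$ remaining values of $\ell$, and they satisfy $\iota_\ell\lesssim\iota$. Lemma~\ref{lem:geo} and $m_0\le M+S\iota_0$ give
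\[
\sum_uX_u\lesssim HSA\big(Hm_0+\gamma H^3\iota/\epsilon+\gamma SH^2\iota L\big)\lesssim\Lambda.
\]
By Lemma~\ref{lem:mart}, with probability at least $1-2e^{-\iota_0}\ge1-p/2$, we have at all times
\[
\sum_u\mu_u\le2\sum_uX_u+4H^2\iota_0\lesssim\Lambda,\qquad N\le2\sum_uq_u+\iota_0.
\]
The first inequality proves the regret bound. On a G-MDP, the two together give $N\lesssim\Lambda/\dmin$. Since $m_0\ge\max\{M,S\iota_0\}$ and $\iota\lesssim L\iota_0$, we obtain $N/(SAm_0)\le\gamma2^{CL}$.

A triple with $j\ge1$ closed stages has $N(x)\ge\gamma^{j-1}m_0$. By Jensen's inequality and $\sum_xN(x)\le HN$,
\[
K\le1+HSA\Big(1+\log_\gamma\Big(1+\frac N{SAm_0}\Big)\Big)\lesssim HSA\Big(1+\frac L{\log\gamma}\Big).
\]
This holds at all times, which completes the proof.\qed

\end{document}
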